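# Undecidability of In-the-Loop Capacity for Memoryless Systems with Fixed Decoding Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In in-the-loop (ITL) channel coding, the messages are produced by a feedback block that is driven by the channel output. Derpich and Østergaard bounded the achievable ITL rates by the largest directed information rate across the channel. We show that no computable improvement of this bound can be tight. We consider finite-alphabet loops in which both the channel and the feedback block are memoryless, with vanishing block error probability and a fixed decoding delay $d\ge0$. The case $d=0$ is the original criterion. Our first result turns, for each $d$, any set of Wang tiles into such a loop. Its ITL capacity equals the directed information bound if the tiles cover the plane, and is zero otherwise. Hence this capacity cannot be approximated within any factor, and it is not a supremum of computable multi-letter expressions. Our second result isolates the cause: the capacity is given by a single-letter formula if zero-error codes of all lengths exist, and is zero if they do not. Finally, we show that this condition is decidable when the encoder can infer the channel output.

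## 1. Introduction

The channel coding theorem states that a discrete memoryless channel $K(y|x)$ has capacity

$$C=\max_P I(P),$$

where $I(P)$ is the mutual information between input and output under the input law $P$. In that theorem, the messages come from outside the communication system.

Derpich and Østergaard [1, Section 6] considered instead the system of Figure 1, in which the messages $w$ are generated from the channel output $y$. Here $r$ and $p$ are side informations, independent of the noise in the channel and in the feedback block.

```
         r                                   p
         |                                   |
   +-> encoder --x--> channel K --y--+--> decoder --> v
   |                                 |
   +----w---- feedback block Q <-----+
```
*Figure 1. In-the-loop channel coding.*

Part of each message may already be known to the receiver, so they defined the *in-the-loop (ITL) transmission rate*

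$$R^n_{\rm ITL}=\frac1n\sum_{k=1}^n H\big(w(k)\mid w_1^{k-1},y_0^{k-1},p^k\big).\tag{1}$$

The decoder has to reproduce the block $w_1^n=(w(1),\dots,w(n))$ from $y_0^n$ and $p$. Using their directed data-processing inequality, they showed that achievable ITL rates do not exceed the supremum of the directed information rate [2] from $x$ to $y$, causally conditioned on $p$ [1, Theorem 8].

In this paper we ask how far that bound can be improved. We study the simplest case, the *memoryless loop*, in which the channel $K(y|x)$ and the feedback block $Q(w|y)$ are both memoryless and have finite alphabets. The bound then equals $C$. We also let the decoder wait for $d$ further channel outputs, where $d\ge0$ is fixed. The supremum of the rates achievable with vanishing error probability is denoted by $C_{\rm ITL}$.

### 1.1. Main Contributions

Our **first main result** is a construction for which the bound is either attained or as loose as possible, and no algorithm can tell which.

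**Theorem 1.** *Fix a delay $d\ge0$. There is an algorithm which, given a nonempty finite set $\mathcal T$ of Wang tiles, outputs a memoryless loop with rational transition probabilities and its bound $C$, a rational number at least $3$, with the following properties.*

1. *If $\mathcal T$ tiles the plane, then $C_{\rm ITL}=C$.*
2. *Otherwise, the error probability of all sufficiently long codes is bounded away from zero, and so $C_{\rm ITL}=0$.*

The proof is in Section 3. Neither $K$ nor $Q$ has a state in which a computation could be stored. The tiling is stored in the uncertainty of the decoder.

Theorem 1 limits both converse bounds and achievability bounds.

**Corollary 1.** *Fix $d\ge0$ and consider memoryless loops with rational transition probabilities.*

1. *No algorithm approximates $C_{\rm ITL}$ within a constant factor, or with additive error less than $C/2$, on all loops with $C\ge3$.*
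2. *Let $\overline C$ be an upper bound on $C_{\rm ITL}$ that is computable to any precision. For every $\epsilon>0$ there is a loop with $C\ge3$, $C_{\rm ITL}=0$ and $\overline C>C-\epsilon$.*
3. *Suppose that an algorithm lists, for each loop, a sequence of rational lower bounds on $C_{\rm ITL}$. Then there is a loop with $C_{\rm ITL}=C\ge3$ for which it lists no positive number. In particular, there is no formula $C_{\rm ITL}=\sup_n F(n,K,Q)$ with $F$ computable.*

Our **second main result** is used to prove the first, and it shows where the undecidability lies. Let $\varepsilon_n$ be the least error probability of a code of length $n$. Put

$$\eta(y)=H\big(Q(\cdot|y)\big),\qquad h(P)=\sum_{x,y}P(x)K(y|x)\eta(y).$$

**Theorem 2.** *For every memoryless loop and every fixed $d\ge0$, the sequence $\varepsilon_n$ is nondecreasing. If some $\varepsilon_n$ is positive, then $C_{\rm ITL}=0$. If $\varepsilon_n=0$ for all $n$, then*

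$$C_{\rm ITL}=\max\{h(P):h(P)\le I(P)\}.\tag{2}$$

Thus the existence of zero-error codes, whatever their rates, decides whether the rate (2) is achievable with vanishing error.

Our third contribution is Theorem 3, in Section 5. If the encoder can infer the channel output, then it suffices to check $\varepsilon_n=0$ at one explicit length. Imperfect feedback is therefore necessary for Theorem 1.

**Remark 1.** The loop in Theorem 1 depends on $d$, and its alphabets grow with $\mathcal T$. The error floor in part 2 may be very small. We claim nothing about a fixed positive error tolerance, or about delays that grow with the block length.

### 1.2. Existing Related Results

The closest work is [1]. Besides the upper bound, it gives a noiseless-channel example in which the ITL rate reaches the largest directed information rate from the messages to the output. We know of no earlier hardness result for ITL capacity.

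Other capacities are known to be uncomputable. Elkouss and Pérez-García [4] proved this for finite-state channels, by running a probabilistic automaton in the memory of the channel. The preprint [5] addresses exact thresholds for the feedback capacity of finite-state channels. Li [6] proved that solvability of network coding is undecidable. Two recent preprints show uncomputability for the quantum capacity [7] and for the capacity of Gaussian networks [8].

Theorem 1 concerns a classical memoryless system with one encoder and one decoder. It also gives a different kind of obstruction. In memoryless systems with exogenous messages, capacities are typically suprema of computable finite-block expressions, such as Kramer's directed information formulas [9] or the regularized coherent information. They can then be approached from below even when they are uncomputable. Part 3 of Corollary 1 excludes this for ITL capacity.

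The proofs draw on several known ideas.

- Confusability graphs are due to Shannon [10], and their use with decoder side information to Witsenhausen [11]. The recursion in Section 5 follows the treatment of noiseless feedback in [10,12]. Variable-length zero-error coding with noisy feedback is studied in [13].
- Restricting the image of a vertex by attaching it to a fixed graph is a standard device for graph homomorphisms [14].
- Berwanger and van den Bogaard [15] encode tilings in chains of indistinguishable histories of a finite-state game.
- The achievability proof uses random tree codes, as in [16,17], with Gallager's fractional-moment bound [18]. We add a random stopping rule that hands over to a zero-error code before the deadline.

### 1.3. Outline of the Paper

Section 2 gives the definitions. Section 3 proves Theorem 1 and Corollary 1, using Theorem 2, which is proved independently in Section 4. Section 5 treats encoders that know the channel output, and Section 6 concludes. Appendix A contains a lemma on graph homomorphisms, and Appendix B contains the random coding argument.

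## 2. Preliminaries

### 2.1. System Description

Logarithms are to base 2. The input, output and message alphabets are $\mathcal X$, $\mathcal Y$ and $\mathcal W$.

A *code of length $n$* operates at times $k=0,\dots,n+d$. At time $k$ the encoder sends $x(k)=f(w_1^k,r)$. Then $y(k)$ is drawn from $K(\cdot|x(k))$, and $w(k+1)$ is drawn from $Q(\cdot|y(k))$, each with fresh randomness. As in [1, Example 1], the encoder chooses the input at time $0$, before there is any message. The decoder computes $v_1^n$ from $(y_0^{n+d},p)$, and an error occurs if $v_1^n\ne w_1^n$.

The side informations $r,p$ may be dependent and known in advance. A code that does not use them is called *deterministic*. By conditioning on $(r,p)$, we see that $\varepsilon_n$ is attained by one of the finitely many deterministic codes.

**Definition 1.** A rate $R$ is *achievable* if there are codes of lengths $n=1,2,\dots$ whose error probabilities tend to zero and which satisfy $\liminf R^n_{\rm ITL}\ge R$. The *ITL capacity* $C_{\rm ITL}$ is the supremum of the achievable rates, and is zero if there are none.

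Let $P_n$ be the average of the laws of $x(0),\dots,x(n-1)$. Since the loop is memoryless, (1) becomes

$$R^n_{\rm ITL}=\frac1n\sum_{k=0}^{n-1}\mathbb E\,\eta(y(k))=h(P_n).\tag{3}$$

Each term of the directed information from $x$ to $y$ is at most $I(x(k);y(k))\le C$. Equality holds for suitable i.i.d. inputs generated from $r$. So the bound of [1] equals $C$, as stated above.

### 2.2. Confusability Graphs

Graphs are finite, undirected and loopless. A *homomorphism* maps adjacent vertices to adjacent vertices, so it is injective on cliques.

Fix a deterministic encoder $f$. The vertices of the graph $G_k$ are the values of $w_1^k$ that have positive probability, which we call *histories*. Two distinct histories are adjacent if both can occur with the same value of $y_0^{k-1}$. The graph $G_0$ has one vertex, the empty word. The graphs evolve by the following rule.

> **(R)** Let $a,a'$ be vertices of $G_k$. Distinct words $aw$ and $a'w'$ are adjacent vertices of $G_{k+1}$ if and only if $a,a'$ are equal or adjacent, and some $y$ satisfies
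> $$K(y|f(a))\,K(y|f(a'))\,Q(w|y)\,Q(w'|y)>0.$$

### 2.3. Wang Tiles

A Wang tile is a unit square with labelled sides. One tile *fits above* another, or *fits to its right*, if the touching sides carry the same label. A tiling of a subset of $\mathbb Z^2$ assigns tiles to its points so that all neighbours fit. By compactness, a finite tile set tiles the plane if it tiles arbitrarily large squares.

We use Berger's theorem [3]: from any Turing machine one can compute a finite tile set that tiles the plane if and only if the machine never halts. In particular, the tile sets that tile the plane are not recursively enumerable.

## 3. Proof of Theorem 1

We build a graph $\Gamma$ and a loop in which a zero-error encoder must map each $G_k$ with $k<n$ homomorphically into $\Gamma$. These homomorphisms will write successive rows of a tiling.

### 3.1. The Graphs

Choose an integer $j\ge1$ such that

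$$B=2^{j(d+1)}\qquad\text{satisfies}\qquad u:=B/2\ge12|\mathcal T|+12.$$

Put $t=3u/2$ and $m=2t+1=3u+1$. Then $B\ge64$ and

$$t+4\le B<2t.\tag{4}$$

Let $\Gamma_0$ be the complement of the $m$-cycle. Its vertices are the *residues* $\mathbb Z_m=\{0,\dots,3u\}$, and $i,i'$ are adjacent unless $i-i'\in\{0,\pm1\}$. Its largest cliques have $t$ vertices, and one of them is

$$\Omega=\{1,3,\dots,2t-1\}.$$

A *tile symbol* is a pair $s=(T,c)\in\mathcal T\times\mathbb Z_3$, and $c$ is its *class*. We introduce two letters $\uparrow$ and $\nearrow$, called *arrows*, and give each tile symbol two lists:

$$L(s,\uparrow)=\{(T',c):T'\text{ fits above }T\},\qquad L(s,\nearrow)=\mathcal T\times\{c+1\}.$$

Assign distinct *markers* $\mu(s,w)\in\{4,7,\dots,3u-5\}$ to the $6|\mathcal T|$ pairs formed by a tile symbol $s$ and an arrow $w$. Define

$$A=\{0,3,6,\dots,3u\}\cup\{1\},\qquad A_{s'}=A\cup\{\mu(s,w):s'\in L(s,w)\}$$

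for each tile symbol $s'$.

The vertices of $\Gamma$ are the residues and the tile symbols. Its edges are:

- the edges of $\Gamma_0$;
- an edge from each tile symbol $s$ to each residue in $A_s$;
- an edge between $(T,c)$ and $(T',c+1)$ whenever $T'$ fits to the right of $T$.

Tile symbols of the same class are never adjacent. A clique that contains a tile symbol therefore has at most

$$3+(u+2+6|\mathcal T|)\le t-1\tag{5}$$

vertices. Hence the largest cliques of $\Gamma$ have size $t$. Also, $\Gamma$ has a proper colouring with $(t+1)+3\le B$ colours.

For each vertex $s$ of $\Gamma$ we define a graph $V_s$ that contains $\Gamma_0$.

- If $s$ is a residue, add a vertex $\uparrow$ joined to $A$.
- If $s$ is a tile symbol, add both arrows, join them to each other, and join each arrow $w$ to $A\cup\{\mu(s,w)\}$.

By Lemma 2 in Appendix A, every homomorphism $V_s\to\Gamma$ sends arrows to tile symbols. If $s$ is a tile symbol, it sends each arrow $w$ into $L(s,w)$.

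### 3.2. The Loop

Let $\mathcal D=\{0,\dots,2^j-1\}$ be a set of *digits*, and let $\mathcal B=\mathcal D^{d+1}$ be a set of $B$ *closing symbols*. A channel input is a pair $(s,b)$, where $s$ is a vertex of $\Gamma$ or a closing symbol, and $b$ is a digit.

We also need a set $\mathcal Z$ of *tags*. Each tag has a set of *owners*, which are vertices of $\Gamma$, and a set of message letters. Put $\lambda=j+\log B$, and let $\circ$ be a new letter.

| Tag | Owners | Message letters |
|---|---|---|
| One *conflict tag* for each pair of distinct nonadjacent vertices $s,s'$ of $\Gamma$ | $s,s'$ | $\Omega$ |
| One *edge tag* for each vertex $s$ of $\Gamma$ and each edge $ww'$ of $V_s$ | $s$ | $w,w'$ |
| The *link tag* | all tile symbols | $\uparrow$ |
| $z_{\rm lo}$ | none | $\circ$ |
| $z_{\rm hi}$ | none | $2^{8\lambda}$ new letters |

Give each tag $z$ a law $Q_z$ with full support on its letters. For conflict tags, give $u/2$ letters probability $1/u$ and the other $u$ letters probability $1/(2u)$. For all other tags, take the uniform law. Every entropy $H(Q_z)$ is then rational.

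Next we define a positive rational law $\pi$ on $\mathcal Z$.

- Each of the $m$ conflict tags with owners $i,i+1\in\mathbb Z_m$ has mass $1/(2B)$.
- The link tag has mass $1/B$.
- The remaining conflict tags and the edge tags share the mass $1/(4B)$ equally.

These masses sum to $3/4+7/(4B)<7/8$. Let $\lambda_0$ be the sum of $\pi(z)H(Q_z)$ over these tags, so that $0<\lambda_0<\lambda$. Set $\pi(z_{\rm hi})=(\lambda-\lambda_0)/(8\lambda)<1/8$, and give the rest of the mass to $z_{\rm lo}$. Writing $\mathcal Z_s$ for the set of tags owned by $s$, we have

$$\sum_z\pi(z)H(Q_z)=\lambda,\qquad \pi(\mathcal Z_s)\ge1/B\quad\text{for every vertex $s$ of $\Gamma$}.\tag{6}$$

**The channel.** The output alphabet is the disjoint union of $\mathcal D$ and $\mathcal B\times\mathcal Z$. On input $(s,b)$, the channel outputs the digit $b$ with probability $1/2$. Otherwise it outputs a pair $(\kappa,z)$, drawn as follows.

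- If $s$ is a closing symbol, then $\kappa=s$ and $z\sim\pi$.
- If $s$ is a vertex of $\Gamma$, then $\kappa$ is uniform and, independently, $z\sim\pi(\cdot\mid\mathcal Z_s)$.

**The feedback block.** After a digit, the message is $\circ$. After $(\kappa,z)$, the message has law $Q_z$.

Let $U$ be the uniform input law on $\mathcal B\times\mathcal D$, and let $\nu$ be its output law. Then

$$D\big(K(\cdot|s,b)\,\|\,\nu\big)=\frac j2+\frac12\begin{cases}\log B,&s\in\mathcal B,\\ \log\big(1/\pi(\mathcal Z_s)\big),&s\text{ a vertex of }\Gamma.\end{cases}\tag{7}$$

By (6), this is at most $\lambda/2$, with equality on the support of $U$. Since $I(P)\le\sum_xP(x)D(K(\cdot|x)\|\nu)$, and since (6) also gives $h(U)=\lambda/2$, we obtain

$$C=I(U)=h(U)=\lambda/2\ge3.\tag{8}$$

### 3.3. Zero-Error Codes Yield Tilings

Take a deterministic zero-error code of length $n\ge2$. Write $s(a)$ for the first component of the input sent after the history $a$.

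*Step 1: $G_n$ has no clique of size $2t$.* With positive probability, the last $d+1$ outputs are all digits. The messages after time $n$ are then all $\circ$, so these digits form a string determined by $w_1^n$. Adjacent vertices of $G_n$ must produce different strings, since otherwise the decoder could confuse them. There are only $B<2t$ strings.

*Step 2: $a\mapsto s(a)$ is a homomorphism $G_k\to\Gamma$ for every $k<n$.* Suppose that this fails for some $k<n$. There are two cases.

- Some $s(a)$ is a closing symbol. Then the tag $z_{\rm hi}$ creates a clique of size $2^{8\lambda}\ge2t$ in $G_{k+1}$.
- Some adjacent $a,a'$ have symbols in $\Gamma$ that are equal or nonadjacent. These symbols own a common conflict tag. In the case of equal symbols, this holds because a residue $i$ is not adjacent to $i+1$, and a tile symbol is not adjacent to $2$. By (R), the $2t$ words $aw,a'w$ with $w\in\Omega$ form a clique in $G_{k+1}$.

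A graph with a clique of size $2t$ has no homomorphism into $\Gamma$. So the failure repeats at every later time and produces such a clique in $G_n$. This contradicts Step 1.

*Step 3: reading the tiling.* Let $a$ be a vertex of $G_k$ with $k\le n-2$. By Step 2 and the edge tags, $w\mapsto s(aw)$ is a homomorphism $V_{s(a)}\to\Gamma$, so Lemma 2 applies to it.

Consider the words

$$a_{i,k}=\ \uparrow\ \nearrow^{\,i-1}\ \uparrow^{\,k-i},\qquad1\le i\le k\le n-1.$$

We show by induction on $k$ that $a_{1,k},\dots,a_{k,k}$ is a path in $G_k$, and that $s(a_{i,k})=(T_{i,k},c_0+i)$ for some tiles $T_{i,k}$ and a fixed class $c_0$.

The case $k=1$ follows from Lemma 2. For the induction step, note that $a_{i,k+1}=a_{i,k}\!\uparrow$ for $i\le k$, and that $a_{k+1,k+1}=a_{k,k}\!\nearrow$. Lemma 2 gives the stated classes and shows that $T_{i,k+1}$ fits above $T_{i,k}$. The link tag makes $a_{i,k+1}$ adjacent to $a_{i+1,k+1}$ for $i<k$. The edge between the two arrows does so for $i=k$. This completes the induction.

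By Step 2, consecutive words of each path have adjacent symbols in $\Gamma$. Hence $T_{i+1,k}$ fits to the right of $T_{i,k}$. We have tiled the triangle $1\le i\le k\le n-1$, which contains a square of side $\lfloor n/2\rfloor$. Therefore, if $\varepsilon_n=0$ for all $n$, then $\mathcal T$ tiles the plane.

### 3.4. Tilings Yield Zero-Error Codes

Let $\theta:\mathbb Z^2\to\mathcal T$ be a tiling. For a word $a$ over residues, arrows and $\circ$, let $\bar a$ be the word with every $\circ$ deleted. The *position* of $a$ is the pair $(i,\ell)$, where $\ell$ is the length of $\bar a$ and $i$ is the number of letters $\nearrow$ in it. Define

$$\varphi(a)=\begin{cases}0,&\bar a\text{ is empty},\\ \text{the last letter of }\bar a,&\bar a\text{ ends in a residue},\\ (\theta(i,\ell),\,i\bmod3),&\bar a\text{ ends in an arrow}.\end{cases}$$

At times $k<n$, the encoder sends $(\varphi(w_1^k),0)$. Only residues, arrows and $\circ$ can then occur in $w_1^n$.

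We claim that, for $k\le n$, the two ends of every edge of $G_k$ have the following properties:

- (a) their images under $\varphi$ are adjacent in $\Gamma$;
- (b) if both images are tile symbols, their positions differ by $(\pm1,0)$.

When both images are tile symbols, (b) implies (a), because $\theta$ is a tiling. The claim is vacuous for $k=0$. Assume it for some $k<n$, and consider an edge between $aw$ and $a'w'$ that arises from an output $y$ as in (R).

1. *The output is a digit.* Then $w=w'=\circ$, and $a,a'$ are adjacent. Images and positions are unchanged.

2. *The output carries a tag, and $a\ne a'$.* Then $\varphi(a)$ and $\varphi(a')$ are adjacent, so the only tag that both can own is the link tag. Thus both are tile symbols and $w=w'=\,\uparrow$. Both positions increase by $(0,1)$, which preserves (b).

3. *The output carries a tag, and $a=a'$.* Then $ww'$ is an edge of $V_{\varphi(a)}$. This includes the case of a conflict tag, because $\Omega$ is a clique of $\Gamma_0$. If $w,w'$ are residues, (a) is immediate. If they are arrows, (b) holds. Suppose that $w$ is an arrow and $w'$ is a residue. Either $w'\in A$, or $\varphi(a)$ is a tile symbol and $w'=\mu(\varphi(a),w)$. In the second case, $\varphi(aw)\in L(\varphi(a),w)$ by the definition of $\varphi$. In both cases $w'\in A_{\varphi(aw)}$, which gives (a).

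So $\varphi$ is a homomorphism $G_n\to\Gamma$.

Fix a proper colouring of $\Gamma$ by closing symbols, and let $\kappa=(\kappa_0,\dots,\kappa_d)$ be the colour of $\varphi(w_1^n)$. At time $n+i$, for $0\le i\le d$, the encoder sends $(\kappa,\kappa_i)$. If one of these $d+1$ outputs carries a tag, it reveals $\kappa$. Otherwise the digits spell out $\kappa$.

The histories compatible with $y_0^{n-1}$ form a clique of $G_n$, so their colours are distinct. The decoder therefore recovers $w_1^n$, and $\varepsilon_n=0$.

### 3.5. Completion of the Proof

We have shown that $\varepsilon_n=0$ for all $n$ if and only if $\mathcal T$ tiles the plane. If it does, Theorem 2 and (8) give $C_{\rm ITL}=C$. If it does not, then $\varepsilon_{n_0}>0$ for some $n_0$, and Theorem 2 gives $\varepsilon_n\ge\varepsilon_{n_0}$ for all $n\ge n_0$. This proves Theorem 1. ∎

*Proof of Corollary 1.* An approximation as in part 1 would decide whether $\mathcal T$ tiles the plane.

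If part 2 failed for some $\epsilon$, the constructed loops would satisfy $\overline C\ge C$ when $\mathcal T$ tiles the plane, and $\overline C\le C-\epsilon$ otherwise. Computing $\overline C$ to within $\epsilon/3$ would again decide the tiling problem.

If part 3 failed, a positive number would be listed for the constructed loop exactly when $\mathcal T$ tiles the plane. Such tile sets would then be recursively enumerable. ∎

## 4. Relationship Between Vanishing and Zero Error Probability

This section proves Theorem 2. Its main ingredient is the following lemma, which is proved in Appendix B.

**Lemma 1.** *Consider a memoryless loop and a fixed $d$ for which $\varepsilon_n=0$ for all $n$. Let $P^0,P^1$ be input laws with different output laws, such that $h(P^i)<I(P^i)$ for $i=0,1$. Then the rate $\bar h=\frac12(h(P^0)+h(P^1))$ is achievable.*

*Proof of Theorem 2.* Take an optimal deterministic code of length $n+1$, and condition on $(y(0),w(1))$. After a shift of time, what remains is a code of length $n$, so the conditional error probability is at least $\varepsilon_n$. Hence $\varepsilon_{n+1}\ge\varepsilon_n$. In particular, no rate is achievable if some $\varepsilon_n$ is positive.

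Assume from now on that $\varepsilon_n=0$ for all $n$, and put $\mathcal P=\{P:h(P)\le I(P)\}$.

*Converse.* For any code, the chain rule gives

$$H(w_1^n,y_0^{n-1}\mid r,p)=n\,h(P_n)+\sum_{k<n}H(y(k)\mid x(k)).$$

If the error probability is $\varepsilon$, Fano's inequality bounds the left side by

$$\sum_{k<n}H(y(k))+(d+1)\log|\mathcal Y|+1+n\varepsilon\log|\mathcal W|.$$

By the concavity of $I$,

$$h(P_n)\le I(P_n)+\varepsilon\log|\mathcal W|+O(1/n).\tag{9}$$

Thus, along any sequence of codes with vanishing error, every limit point of $P_n$ lies in $\mathcal P$. Such sequences exist, so $\mathcal P$ is nonempty. By (3), $C_{\rm ITL}\le\max_{\mathcal P}h$.

*Achievability when some law has $h<I$.* Since $I-h$ is concave, such laws are dense in $\mathcal P$. Let $P^0$ be one of them. As $I(P^0)>0$, some row $K(\cdot|x)$ differs from the output law of $P^0$. Mixing $P^0$ with a small mass at $x$ gives a law $P^1$, arbitrarily close to $P^0$, to which Lemma 1 applies. Hence $C_{\rm ITL}\ge h(P^0)$, and (2) follows.

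*Achievability when $I\le h$ everywhere.* The function $I-h$ is the output entropy minus a linear function of $P$. If two members of $\mathcal P$ had different output laws, strict concavity of entropy would give $I>h$ at their midpoint. So all members of $\mathcal P$ have the same output law, and hence the same value of $h$. By (3) and (9), the rates of the zero-error codes converge to this value. ∎

**Remark 2.** Theorem 1 also holds if $y(0)$ is an arbitrary given symbol, for instance one left by a previous block. Part 2 follows by conditioning on $w(1)$, and the converse above is affected only in its $O(1/n)$ term.

For part 1, the proof of Lemma 1 is unchanged, because the channel factors at time $0$ cancel in it. It remains to check that the constructed loop has a law with $h<I$. Let $x=(s,b)$ with $s$ a residue, and let $\delta_x$ be the point mass at $x$. Then $\pi(\mathcal Z_s)\le5/(4B)<1/t$ and $h(\delta_x)\le\frac12\log t$. By (7) and (8), the derivative of $I-h$ at $U$ towards $\delta_x$ is $D(K(\cdot|x)\|\nu)-h(\delta_x)>0$.

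## 5. Loops in Which the Encoder Knows the Channel Output

We say that *the encoder knows the channel output* if, for each pair $(x,w)$, at most one $y$ satisfies $K(y|x)Q(w|y)>0$. This covers deterministic channels, and also messages that contain a copy of the last output.

**Theorem 3.** *Consider a memoryless loop in which the encoder knows the channel output, and fix $d\ge0$. Then $\varepsilon_n=0$ for all $n$ if and only if $\varepsilon_n=0$ for $n=|\mathcal X|^{d+1}$. In particular, the supports of $K$ and $Q$ determine, by a finite test, which case of Theorem 2 holds.*

*Proof.* Suppose that the encoder also holds an index in $\{1,\dots,N\}$, which the decoder must recover together with $w_1^n$. Let $N_n$ be the largest $N$ for which this is possible with zero error, with $N_n=0$ if there is none. Then $\varepsilon_n=0$ if and only if $N_n\ge1$.

We have $1\le N_0\le|\mathcal X|^{d+1}$. Indeed, at each of the $d+1$ channel uses, at least a fraction $1/|\mathcal X|$ of the remaining indices send the same input, and all of these can produce the same output.

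Consider length $n+1$, and let $n_x$ indices send $x$ at time $0$. Write $q_y$ for the size of the support of $Q(\cdot|y)$. After the output $y$, there are $q_y\sum_{x:K(y|x)>0}n_x$ possible pairs formed by an index and a first message. The encoder knows $y$, so the rest of the code can be chosen separately for each $y$. It follows that $N_{n+1}=F(N_n)$, where

$$F(N)=\max\Big\{\sum_xn_x:\ n_x\in\mathbb Z_{\ge0},\quad q_y\!\!\sum_{x:K(y|x)>0}\!\!n_x\le N\ \text{ for all }y\Big\}.$$

Since $F$ is nondecreasing, the sequence $N_n$ is monotone. If it is nondecreasing, it stays positive. If it is nonincreasing, it is constant once two consecutive terms agree, and hence from $n=N_0$ on. ∎

**Example 1.** Let $y=x\in\{1,2,3\}$, and let $Q(\cdot|y)$ be uniform on $2$, $4$ and $4$ letters, respectively. Then $N_0=3^{d+1}$ and $F(N)=\lfloor N/2\rfloor+2\lfloor N/4\rfloor$.

For $d=0$, the sequence $N_n$ begins $3,1,0$, so $C_{\rm ITL}=0$. For $d\ge1$ it stays positive, because $F(4)=4$. Moreover,

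$$I(P)-h(P)=-D\big(P\,\|\,(\tfrac12,\tfrac14,\tfrac14)\big).$$

Thus $C_{\rm ITL}=3/2$ for every $d\ge1$, whereas $C=\log3$.

## 6. Conclusions

For memoryless loops with a fixed decoding delay, the ITL capacity is determined by a single-letter optimization together with the existence of zero-error codes of all lengths. The second condition can express the tiling problem, even when the optimization returns exactly the directed information bound. In the worst case, therefore, no computable upper bound improves on that of Derpich and Østergaard by any fixed amount.

The construction uses the fact that the encoder sees the channel output imperfectly, and Theorem 3 shows that this is necessary. We do not know whether undecidability persists when the bounded delay may be chosen after the loop is given.

## Appendix A. A Rigidity Lemma

**Lemma 2.** *With the notation of Section 3.1, let $\phi:V_s\to\Gamma$ be a homomorphism, and let $w$ be an arrow of $V_s$. Then $\phi(w)$ is a tile symbol. If $s$ is a tile symbol, then $\phi(w)\in L(s,w)$.*

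*Proof.* Every residue lies in a clique of $\Gamma_0$ of size $t$, namely a rotation of $\Omega$. By (5), $\phi$ therefore restricts to a homomorphism $g:\Gamma_0\to\Gamma_0$.

The graph $\Gamma_0$ is not $t$-colourable, since it has $2t+1$ vertices and its independent sets have at most two. After any vertex is deleted it becomes $t$-colourable, by pairing consecutive residues. So $g$ is surjective. A bijective homomorphism of a finite graph to itself is an automorphism. Hence $g$ is an automorphism of the $m$-cycle, that is, a rotation or a reflection.

Every residue is within cyclic distance one of $A$, and hence also of $g(A)$. So no residue is adjacent to all of $g(A)$. It follows that $s'=\phi(w)$ is a tile symbol and that $g(A)\subseteq A_{s'}$.

Regarded as a subset of $\{0,\dots,3u\}$, the set $A_{s'}$ contains no integer congruent to $2$ modulo $3$. Its only three cyclically consecutive elements are therefore $3u,0,1$. These belong to $A$, so $g$ maps this triple to itself. Thus $g$ is the identity or the map $i\mapsto-i$. The second option would send $3\in A$ to $3u-2\notin A_{s'}$. Hence $g$ is the identity.

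If $s$ is a tile symbol, then $w$ is also adjacent to $\mu(s,w)$, so $\mu(s,w)\in A_{s'}$. The markers are distinct and lie outside $A$. Therefore $s'\in L(s,w)$. ∎

## Appendix B. Proof of Lemma 1

The encoder uses a random tree code until its history reaches a randomly marked word, and then switches to a zero-error code. Marks are rare, so the fact that the history is marked removes the decoder's remaining uncertainty about it. Alternating at random between two input laws lets the decoder locate the switch.

Let $\nu_0,\nu_1$ be the output laws of $P^0,P^1$. Fix a deterministic zero-error code of each length. For $l\le n$, let $Z_l$ be the law of $y_l^{n+d}$ when the code of length $n-l$ is started at time $l$.

**The random code.** Let $J$ be the set of integers in $[n-n^{3/4},n]$, and put $\delta=n^{-1/2}$. Draw independent fair bits $\sigma_0,\dots,\sigma_n$. Given these bits, assign to each word $a\in\mathcal W^k$, $k\le n$, an independent label $X_a\sim P^{\sigma_k}$. Independently, mark each word whose length is in $J$ with probability $\delta$.

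The encoder sends the label of the current history until the first time $\tau$ at which that history is marked. At time $\tau$, it starts the zero-error code of length $n-\tau$ for the messages $w_{\tau+1}^n$. If no mark is met, we put $\tau=\infty$ and count an error. This has probability at most $(1-\delta)^{n^{3/4}}\to0$.

A *stopping word* is a marked word with no marked proper prefix. The decoder chooses a stopping word $a$, of any length $l\in J$, that maximizes

$$S(a)=Z_l(y_l^{n+d})\prod_{k<l}K\big(y(k)\mid X_{a_1^k}\big)\,Q\big(a_{k+1}\mid y(k)\big).$$

It then applies the zero-error decoder from time $l$. If $a=w_1^\tau$, the whole block is decoded correctly.

**The law of a run.** The encoder meets a fresh label and a fresh mark at each step. So $\tau$ is independent of $\sigma$. Given a finite value of $\tau$, the tuples $(\sigma_k,x(k),y(k),w(k+1))$ with $k<\tau$ are i.i.d. with law $\frac12P^\sigma(x)K(y|x)Q(w|y)$. Given $\tau$ and $\sigma$, the entire output has law $\Lambda_\tau$, where

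$$\Lambda_l(y_0^{n+d})=Z_l(y_l^{n+d})\prod_{k<l}\nu_{\sigma_k}(y(k)).$$

**Competing words.** Condition on $\tau<\infty$, on $\sigma$, and on all signals in the loop. The labels and marks of words that are not prefixes of $w_1^\tau$ keep their original law given $\sigma$.

A wrong stopping word is neither a prefix nor an extension of $w_1^\tau$. It therefore agrees with $w_1^\tau$ in its first $i$ letters and differs in the next, for some $i<\tau$. Fix $i$ and a length $l>i$ in $J$. We average over the unused labels and marks, and sum the factors $Q$ over the remaining letters. This shows that the expected total score of the marked words of this kind is at most

$$\delta\,\Big[\prod_{k<i}K(y(k)|x(k))\,Q(w(k+1)|y(k))\Big]K(y(i)|x(i))\Big[\prod_{i<k<l}\nu_{\sigma_k}(y(k))\Big]Z_l(y_l^{n+d}).$$

Dividing by the true score $S(w_1^\tau)$, which is positive, gives

$$\frac{\delta}{Q(w(i+1)|y(i))}\cdot\frac{\Lambda_l}{\Lambda_\tau}\prod_{i<k<\tau}\xi_k,\qquad\text{where}\quad \xi_k=\frac{\nu_{\sigma_k}(y(k))}{K(y(k)|x(k))\,Q(w(k+1)|y(k))}.$$

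Let $q_{\min}$ be the least positive entry of $Q$. By Markov's inequality, the conditional error probability is at most $\min\{1,\delta\Phi\Psi\}$, where

$$\Phi=\frac1{q_{\min}}\sum_{i<\tau}\ \prod_{i<k<\tau}\xi_k,\qquad\Psi=\sum_{l\in J}\frac{\Lambda_l}{\Lambda_\tau}\ge1.$$

**Moment bounds.** All expectations in this step are conditional on a finite value of $\tau$. The variables $\xi_k$, $k<\tau$, are i.i.d., take finitely many positive values, and satisfy

$$\mathbb E\log\xi_k=\tfrac12\sum_{i=0,1}\big(h(P^i)-I(P^i)\big)<0.$$

So there is $\rho\in(0,\frac12]$, independent of $n$, with $\gamma=\mathbb E\,\xi_k^\rho<1$. By the subadditivity of $x\mapsto x^\rho$,

$$\mathbb E\,\Phi^\rho\le\frac{q_{\min}^{-\rho}}{1-\gamma}.\tag{10}$$

Next, put $g=(\sqrt{\nu_0}+\sqrt{\nu_1})/2$ and $\beta=(\sum_yg(y)^2)^{1/2}$. Since $\nu_0\ne\nu_1$, we have $\beta<1$. Let $l_1=\min(l,\tau)$ and $l_2=\max(l,\tau)$. We sum out the outputs before time $l_1$, average over $\sigma$, and apply the Cauchy–Schwarz inequality:

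$$\mathbb E\sqrt{\frac{\Lambda_l}{\Lambda_\tau}}=\sum_{y_{l_1}^{n+d}}\sqrt{Z_{l_1}(y_{l_1}^{n+d})}\ \Big[\prod_{k=l_1}^{l_2-1}g(y(k))\Big]\sqrt{Z_{l_2}(y_{l_2}^{n+d})}\ \le\ \beta^{\,l_2-l_1}.$$

It follows that

$$\mathbb E\,\Psi^\rho\le\mathbb E\sqrt\Psi\le\frac2{1-\beta}.\tag{11}$$

By (10), (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\min\{1,\delta\Phi\Psi\}\le\delta^{\rho/2}\sqrt{\mathbb E\,\Phi^\rho\ \mathbb E\,\Psi^\rho}=O(n^{-\rho/4}),$$

uniformly in $\tau$. So the error probability, averaged over the random code, tends to zero.

**The rate.** For $k<n-n^{3/4}$, the variables $\eta(y(k))$ are i.i.d. with mean $\bar h$, and all the later ones are bounded. Thus $\frac1n\sum_{k<n}\eta(y(k))\to\bar h$ in $L^1$. By (3), the rate of the random code is the conditional expectation of this average given the code, so it also tends to $\bar h$ in $L^1$.

The sum of the error probability and $|R^n_{\rm ITL}-\bar h|$ therefore has mean tending to zero. For each $n$, choose a deterministic code for which this sum is at most its mean. These codes achieve $\bar h$. ∎
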